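# Additive Security Games with Multiple Attacker Resources: Matroids and Interchangeable Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nash equilibrium is reliable advice for a defender when it does not matter which equilibrium the attacker has in mind. Security games are known to have this property, called interchangeability, if the attacker strikes one target or if both players have homogeneous resources. We ask which defender strategy spaces preserve it under multiple attacks.

For additive utilities and strategy spaces closed under subsets, we show that equilibria are interchangeable for all payoffs and all attack budgets **if and only if the defender's pure strategies form a matroid**. Every other set system fails with two attacks, on an open set of payoffs. The technique is to put a price on attacks and study how the attacker's demand responds.

For a matroid, the defender's best and worst equilibria can be computed in polynomial time. Both problems are NP-hard for two attacks against one resource with schedules of size at most three. We then give both players general set systems. Allowing additive defender costs of either sign, we characterize the pairs whose equilibrium marginals are generically unique. Even without costs, finding an equilibrium is PPAD-hard for two partition matroids.

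## 1 Introduction

A security agency that cannot cover every target must randomize, and a game-theoretic model tells it how. In a *security game* [2], a defender covers a feasible set of targets and an attacker chooses where to strike. When the attacker cannot observe the defender's strategy, the usual solution concept is the Nash equilibrium.

These games are rarely zero-sum, so the defender faces a second question: *which equilibrium should she play?* The question disappears if the equilibria are *interchangeable*, meaning that any equilibrium strategy of one player forms an equilibrium with any equilibrium strategy of the other.

### 1.1 Motivation

Wang and Shroff [1] describe the defender by an arbitrary set system and let the attacker strike up to $c$ targets. For additive utilities, they propose to solve the game through one zero-sum saddle point problem. They treat checkpoints, geographic patrols and air marshal tours alike, because each set system has an efficient optimization oracle. The following example shows that an oracle does not make the game behave like a zero-sum game.

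**Example 1.** An air marshal can protect flight 1 or the round trip $\{2,3\}$. The attacker strikes at most two flights.

| Flight | 1 | 2 | 3 |
|---|---|---|---|
| Attacker's payoff if uncovered | 6 | 3 | 5 |
| Attacker's payoff if covered | 4 | 2 | 1 |
| Defender's loss if attacked and uncovered | 2 | 3 | 1 |

Attacking $\{1,3\}$ and defending $\{1\}$ is an equilibrium, in which the defender loses 1. Attacking $\{1,2\}$ and defending $\{2,3\}$ is another, in which she loses 2. If she follows the first while the attacker follows the second, she loses 3.

We determine exactly which set systems allow such miscoordination.

### 1.2 Related Works

One line of work proves interchangeability in special cases. Korzhyk et al. [3] prove it for one attack and arbitrary schedules. Korzhyk, Conitzer and Parr [4] prove it for multiple attacks when the defender may cover any $k$ targets, and they compute an equilibrium in that case. These two results are the closest to ours. Li, Conitzer and Korzhyk [5] study interchangeability for one budgeted defender and several attackers; see [6] for the current status of that model. Clanin and Bhattacharya [7] describe the equilibria for homogeneous resources.

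A second line concerns oracles. For one attack, Xu [8] shows that an optimization oracle for the defender yields the best and worst equilibria in polynomial time. For multiple attacks, [1, Theorem 8] states that it yields one equilibrium. The proof there has a gap, which we repair in Section 3. Remark 3 of [1] extends the claim to any attacker set system with an efficient oracle. We show that this extension fails unless all PPAD problems are solvable in polynomial time.

Matroids also govern the existence and uniqueness of equilibria in congestion games [9, 10]. We borrow the following tools:

- bisection over a family of zero-sum games, from rank-one games [11];
- the comparative statics of gross substitutes [12];
- the simulation of a circuit by a linear program [13], and the idea of hiding a search in a parametric path [14];
- the equilibrium index [15], the normal map [16], and sign conditions on products of minors [17].

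### 1.3 Our Results

For additive utilities and set systems closed under subsets, we answer three questions.

- Which defender set systems make the equilibria interchangeable?
- How hard is it to select an equilibrium?
- What changes when the attacker also has a general set system?

Our contributions are as follows. (1) Matroids are exactly the defender set systems that guarantee interchangeability for every attack budget (Theorem 5). (2) Selecting the best or worst equilibrium is easy for matroids, but Xu's oracle theorem fails already for two attacks unless P = NP (Theorem 6). (3) With defender costs of either sign, a condition on faces characterizes generic uniqueness for every pair of set systems (Theorem 7). For two matroids it becomes a parity condition on cycles (Theorem 8). (4) Two partition matroids can simulate any bimatrix game (Theorem 9).

**Table 1: Additive non-zero-sum games with efficient oracles. New results are in bold.**

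| Attacker | Defender | Always interchangeable | One equilibrium | Best or worst equilibrium |
|---|---|---|---|---|
| One attack | Any | Yes [3] | Polynomial [8] | Polynomial [8] |
| $c$ attacks | Matroid | **Yes** (uniform case: [4]) | Polynomial | **Polynomial** |
| Two attacks | Non-matroid | **No, for every such system** | Polynomial | **NP-hard in general** |
| Partition matroid | Partition matroid | **Not in general** | **PPAD-hard** | **PPAD-hard** |

Section 2 gives the model, and Section 3 introduces prices. Section 4 treats an attacker with a budget, and Section 5 a general attacker. Section 6 gives applications, and Section 7 concludes. The proofs are in the Appendix.

## 2 Model and Preliminary

### 2.1 Problem Description

**Targets and strategies.** The targets are $[n]=\{1,\dots,n\}$. The pure strategies of the attacker and the defender form set systems $\mathcal A,\mathcal D\subseteq2^{[n]}$. Every set system in this paper is nonempty and closed under subsets. Let $H_a$ and $H_d$ be the convex hulls of their indicator vectors. Mixed strategies have marginals $a\in H_a$ and $t\in H_d$. We write $x(I)=\sum_{i\in I}x_i$ and $|x|=x([n])$.

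In Sections 3 and 4, the attacker has a *budget* $c$. Thus $\mathcal A=\{A:|A|\le c\}$ and $H_a=\{a\in[0,1]^n:|a|\le c\}$.

**Payoff structure.** An attack on an uncovered target $i$ pays $B_a(i)$ to the attacker and $L_d(i)$ to the defender. An attack on a covered target pays $L_a(i)$ and $B_d(i)$. Payoffs add over targets, and
$$\alpha_i=B_a(i)-L_a(i)>0,\qquad \beta_i=B_d(i)-L_d(i)>0 .$$
We also allow a cost $g_i\in\mathbb R$ for covering target $i$. The game is *cost-free* if $g=0$, which is the model of [1, Section 5.2]. With $b_i=B_a(i)$, define
$$u_i(t)=b_i-\alpha_it_i,\qquad w_i(a)=\beta_ia_i-g_i .$$
The expected payoffs are $U_a=u(t)\cdot a$ and $U_d=w(a)\cdot t+\sum_i a_iL_d(i)$.

**Solution concepts.** Payoffs depend only on marginals, so we identify strategies with their marginals. A pair $(a,t)$ is an *equilibrium* if $a$ maximizes the weights $u(t)$ over $H_a$ and $t$ maximizes $w(a)$ over $H_d$. The words *best* and *worst* refer to $U_d$. A *defender oracle* maximizes a given linear function over $\mathcal D$. All algorithms take rational input and return exact answers.

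**Definition 1** *(Interchangeability).* A game is interchangeable if $(a,t')$ is an equilibrium whenever $(a,t)$ and $(a',t')$ are equilibria.

In such a game the equilibria form a product of two polytopes, and hence a convex set.

### 2.2 Preliminaries

We use three classical results. A *circuit* of a set system is a minimal set that does not belong to it.

**Theorem 1** *(Optimization and separation [18]).* For rational polytopes defined by inequalities of polynomial bit size, linear optimization and separation are polynomial-time equivalent. Given either, one can find an optimal vertex and decompose any feasible point into vertices in polynomial time.

**Theorem 2** *(Matroids [19, 20]).*

1. A set system is a matroid if and only if, for all distinct circuits $C_1,C_2$ and all $z\in C_1\cap C_2$, the set $(C_1\cup C_2)-z$ does not belong to it.
2. In a matroid, the greedy algorithm on the positive weights finds a member of maximum weight.
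3. Every face of the independence polytope of a matroid is a product of base polytopes of connected matroids and at most one full-dimensional independence polytope.
4. The base polytope of a connected matroid on $K$ has dimension $|K|-1$. It has an edge parallel to $e_i-e_j$ for all distinct $i,j\in K$.

**Theorem 3** *(Brouwer degree [21]).* Let $\Psi:\mathbb R^N\to\mathbb R^N$ be continuous, with $\Psi(x)-x$ bounded. Suppose that a point has finitely many preimages and that $\Psi$ is affine and nonsingular near each of them. Then the signs of the Jacobian determinants at these preimages sum to 1.

## 3 The Price Representation of the Security Game

### 3.1 Motivating Example

Lemma 13 of [1] asserts that every saddle point of $\sum_i(\beta_i/\alpha_i)a_iu_i(t)$ on $H_a\times H_d$ is an equilibrium of the cost-free game. Take two targets, one resource for each player, $b=\alpha=(1,1)$ and $\beta=(1,2)$. The saddle point is $a=(2/3,1/3)$, $t=(1/3,2/3)$. Since $u(t)=(2/3,1/3)$, the attacker is not playing a best response.

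The rescaling preserves the sign of each $u_i$, but it does not preserve their order. It becomes valid once the budget is replaced by a price, because each target is then judged by a sign alone.

### 3.2 Formal Description

For a price $\lambda\ge0$, consider the zero-sum game
$$\Phi_\lambda(a,t)=\sum_i\frac{\beta_i}{\alpha_i}(b_i-\lambda)a_i-w(a)\cdot t ,$$
in which $a\in[0,1]^n$ maximizes and $t\in H_d$ minimizes. The *demand* $X(\lambda)$ is the set of optimal strategies of the maximizer.

**Lemma 1** *(Price representation).* A pair $(a,t)$ is a saddle point of $\Phi_\lambda$ if and only if $t$ maximizes $w(a)$ over $H_d$ and, for all $i$,
$$a_i>0\Rightarrow u_i(t)\ge\lambda,\qquad a_i<1\Rightarrow u_i(t)\le\lambda. \tag{1}$$
It is an equilibrium if and only if, for some $\lambda\ge0$, it is a saddle point of $\Phi_\lambda$ and
$$|a|\le c,\qquad \lambda\,(c-|a|)=0 . \tag{2}$$

We call such a $\lambda$ a *price* of the equilibrium. The next lemma lets us locate equilibria and tell them apart.

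**Lemma 2** *(Equilibrium prices).*

1. Let $a\in X(\lambda)$ and $a'\in X(\lambda')$ satisfy $|a|\le c\le|a'|$. Then some equilibrium has a price in the closed interval between $\lambda$ and $\lambda'$.
2. Let equilibria $(a,t)$ and $(a',t')$ have prices $\lambda$ and $\lambda'$. If $(a,t')$ is an equilibrium, then every number between $\lambda$ and $\lambda'$ is a price of some equilibrium.

### 3.3 Bisection Approach

Part 1 of Lemma 2 does not require the demand to be monotone. Bisection on the price therefore proves the algorithmic direction of [1, Theorem 8].

**Theorem 4** *(One equilibrium).* For any attack budget, an equilibrium can be computed in polynomial time with a defender oracle.

## 4 Interchangeability is a Matroid Property

We can now state our central result.

**Theorem 5** *(Matroid characterization).* For a defender set system $\mathcal D$, the following are equivalent.

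1. $\mathcal D$ is a matroid.
2. For all payoffs and costs, the demand is nonincreasing: if $\lambda<\lambda'$, $a\in X(\lambda)$ and $a'\in X(\lambda')$, then $a'\le a$ in every coordinate.
3. For every attack budget, every game over $\mathcal D$ is interchangeable.
4. For budget $c=2$, every cost-free game over $\mathcal D$ is interchangeable.

Budget 2 is the smallest possible, since cost-free games with one attack are interchangeable for every $\mathcal D$ [3]. Each direction of the theorem rests on one lemma.

### 4.1 From Matroids to Interchangeability

**Lemma 3** *(Aggregate monotonicity).* Let $x$ and $x'$ maximize weights $w$ and $w'$ over the independence polytope of a matroid. Let $I=\{i:w'_i>w_i\}$. Then $x'(I)\ge x(I)$.

Suppose that the price rises and some targets are attacked more often. The attacker accepts this only if each of them is covered less. By Lemma 3, a matroid defender covers them at least as much in total, so no such targets exist.

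### 4.2 From Non-matroids to Multiple Equilibria

**Lemma 4** *(Robust multiplicity).* Let $\mathcal D$ be a non-matroid and let $c=2$. For a nonempty open set of cost-free payoffs, there are equilibria $(a,t)$ and $(a',t')$ such that neither $(a,t')$ nor $(a',t)$ is an equilibrium.

The construction uses two circuits that violate part 1 of Theorem 2. At a low price the attacker operates on the first circuit and uses fewer than two attacks in expectation. At a higher price he moves to the second and uses at least two. The demand thus rises with the price.

### 4.3 Selecting an Equilibrium

**Theorem 6** *(Best and worst equilibria).*

1. Let $\mathcal D$ be a matroid given by a membership oracle. For any attack budget, the best and worst equilibria can be computed in polynomial time.
2. Consider cost-free games with $c=2$ in which $\mathcal D$ consists of the subsets of explicitly listed schedules of size at most three. Computing a best equilibrium and computing a worst equilibrium are both NP-hard. Deciding interchangeability is coNP-hard.

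In part 2 the defender oracle is trivial, and Theorem 4 finds one equilibrium quickly. The difficulty is that the demand can pass through every truth assignment of a formula as the price varies.

## 5 Attacker with a General Set System

We now let $\mathcal A$ be arbitrary, as proposed in [1, Remark 3].

### 5.1 Generic Uniqueness

**Definition 2** *(Coherent faces).* Let $F$ and $G$ be faces of $H_a$ and $H_d$ of the same dimension $d\ge1$. Let the columns of $V,W\in\mathbb R^{n\times d}$ span their directions, and let $V_I,W_I$ be the submatrices with row set $I$. The faces are *coherent* if the products $\det V_I\det W_I$, for $|I|=d$, do not take both signs.

This does not depend on the choice of $V$ and $W$.

**Theorem 7** *(All pairs of set systems).* If all pairs of faces of equal positive dimension are coherent, then the equilibrium is unique for all $\alpha,\beta>0$ and almost all $(b,g)\in\mathbb R^{2n}$.

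Otherwise, for some $\alpha,\beta>0$ and a set of $(b,g)$ of positive measure, the number of equilibria is finite and at least three. These games are not interchangeable.

### 5.2 Two Matroids

A *cycle of order* $r\ge2$ consists of distinct targets $i_1,j_1,\dots,i_r,j_r$ with two properties, where $i_{r+1}=i_1$:

- some face of $H_a$ has its directions spanned by the $r$ vectors $e_{i_s}-e_{j_s}$;
- some face of $H_d$ has its directions spanned by the $r$ vectors $e_{j_s}-e_{i_{s+1}}$.

Thus each player has $r$ independent swaps, and the swaps of the two players form a ring.

**Theorem 8** *(Parity of cycles).* Two matroids have an incoherent pair of faces if and only if they have a cycle of even order.

Call a pair of set systems *safe* if every game on it, with costs of either sign, is interchangeable. Uniform matroids and general matroids then characterize each other.

**Corollary 1.** The following hold for either player.

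1. A set system is safe against every uniform matroid if and only if it is a matroid.
2. A matroid without loops or coloops is safe against every matroid if and only if it is uniform.

When neither matroid is uniform, even one equilibrium can be hard to find.

**Theorem 9** *(Two partition matroids).* Let the targets form an $m\times m$ grid. The attacker strikes at most one target per row, and the defender covers at most one per column.

From any $m\times m$ bimatrix game one can construct, in polynomial time, a cost-free game of this form and a polynomial-time map from its equilibria onto those of the bimatrix game. Consequently, by [22], finding an equilibrium is PPAD-hard.

The prices of the row and column constraints play the role of the mixed strategies in the bimatrix game.

## 6 Consequences and Applications

We revisit the domains of [1, Section 6.2], with additive utilities.

**Checkpoint placement.** The defender covers any $k$ targets, so $\mathcal D$ is a uniform matroid. This is the case known from [4].

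**Geographic patrolling.** Each officer covers one target from a list of nearby targets. The coverable sets form a transversal matroid. For any attack budget the equilibria are therefore interchangeable, and the best and worst can be computed in polynomial time.

**Air marshal scheduling.** For one marshal, $\mathcal D$ is a matroid exactly when the maximal tours are the bases of a matroid. A timetable consisting of two disjoint round trips already fails this test. With tours of up to three flights, selection is NP-hard if arbitrary tour lists are allowed.

**Attackers organized in cells.** Suppose that the cells have disjoint target lists and one attack each. Against homogeneous defender resources the game is interchangeable, by Corollary 1. If the defender's resources are confined to districts, finding an equilibrium is PPAD-hard.

## 7 Conclusions and Future Work

In additive security games with an attack budget, a defender oracle suffices to find one equilibrium. Interchangeability for all payoffs and budgets requires more, and it holds exactly when the defender's set system is a matroid. Two questions remain open.

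- **Non-generic payoffs.** Coherence is necessary for a pair to be safe, and it is sufficient for generic uniqueness. We have not proved that it is sufficient for safety.
- **General attackers without costs.** The converse directions of Theorem 7 and Corollary 1 use defender costs. We do not have the corresponding characterization for cost-free games.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

Minimizing $\Phi_\lambda(a,\cdot)$ means maximizing $w(a)\cdot t$. The coefficient of $a_i$ in $\Phi_\lambda(\cdot,t)$ is $(\beta_i/\alpha_i)(u_i(t)-\lambda)$, so $a$ is optimal on the cube exactly when (1) holds.

By linear programming duality, $a$ maximizes $u(t)$ over $H_a$ exactly when (1) and (2) hold for some multiplier $\lambda\ge0$ of the budget constraint. ∎

### A.2 Proof of Lemma 2

*Part 1.* The sets $X(\theta)$ are nonempty convex subsets of the cube, and their graph is closed. Consider the prices at which some demand has size at most $c$, and those at which some demand has size at least $c$. These two sets are closed, they cover the interval, and both meet it. So they share a point $\theta$ of the interval. By convexity, some member of $X(\theta)$ has size exactly $c$, and Lemma 1 applies.

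*Part 2.* The number $\lambda'$ is an optimal multiplier in the attacker's linear program against $t'$, and $a$ is an optimal solution of that program. Hence $(a,t',\lambda')$ satisfies (1) and (2), as does $(a,t,\lambda)$. For fixed $a$, all the conditions of Lemma 1 are convex in $(t,\lambda)$. They therefore hold along the segment from $(t,\lambda)$ to $(t',\lambda')$. ∎

### A.3 Proof of Theorem 4

Let $Q$ consist of the pairs $(a,s)$ with $a\in[0,1]^n$, $s\le\sum_i(\beta_i+|g_i|)$, and $s\ge\sum_{i\in D}w_i(a)$ for all $D\in\mathcal D$. The defender oracle separates over $Q$. The demand $X(\lambda)$ is the projection of the set of maximizers over $Q$ of
$$\sum_i(\beta_i/\alpha_i)(b_i-\lambda)a_i-s .$$
The vertices of $Q$ have polynomial bit size, and each defines a line in $\lambda$. The optimal value is the upper envelope of these lines. Its distinct breakpoints therefore differ by at least $2^{-L}$, for a computable $L$ that is polynomial in the input size.

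Compute an optimal vertex at $\lambda=0$. If it has $|a|\le c$, then (2) holds. Otherwise bisect the interval $[0,1+\max_i|b_i|]$, at whose right end the demand is $\{0\}$. Maintain an optimal vertex with $|a|>c$ at the left end and one with $|a|\le c$ at the right end.

Once the interval is shorter than $2^{-L}$, it contains at most one breakpoint. Both vertices are optimal at that breakpoint, or throughout the interval if there is none. To find a common optimal price $\lambda$, intersect their two lines, or take the left end if the lines coincide. A convex combination of the vertices gives $a\in X(\lambda)$ with $|a|=c$.

In either case, by the minimax theorem, some $t\in H_d$ maximizes $w(a)$ and satisfies (1). These are linear conditions on $t$, so Theorem 1 finds such a $t$. It also decomposes $a$ and $t$ into pure strategies. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 3

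Take a small $\epsilon>0$, and add one much smaller generic vector to both $w+\epsilon\mathbf 1_I$ and $w'-\epsilon\mathbf 1_I$. Call the results $v$ and $v'$. Then $v'_i>v_i$ on $I$ and $v'_i\le v_i$ outside $I$.

The greedy set of $v$ has the largest intersection with $I$ among the maximizers of $w$. The greedy set of $v'$ has the smallest intersection with $I$ among the maximizers of $w'$. It suffices to compare these two sets.

Move from $v$ to $v'$ one coordinate at a time. By genericity, the greedy set can change only at two kinds of events.

- A weight crosses zero. This can only add an element of $I$ or remove an element outside $I$.
- An element $i$ overtakes its neighbor $j$ in the greedy order. The greedy set either stays the same or replaces $j$ by $i$, since later choices depend only on the span of the earlier elements. Here either $i$ is rising, so $i\in I$, or $j$ is falling, so $j\notin I$.

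No event decreases the size of the intersection with $I$. ∎

### B.2 Proof of Lemma 4

By Theorem 2, there are distinct circuits $C_1,C_2$ and a target $z\in C_1\cap C_2$ with $J=(C_1\cup C_2)-z\in\mathcal D$. Circuits are incomparable, so we may fix $j\in C_2\setminus C_1$. Define two defender strategies:

- $t^1$ plays each set $C_1-i$, for $i\in C_1-z$, with probability $1/n^2$, and plays $J$ otherwise;
- $t^2$ plays the sets $C_2-i$, for $i\in C_2-z$, uniformly.

For every $i\in J$ we have $t^1_i>1-1/n>t^2_i$. The following values therefore determine a strictly decreasing affine function $u_i$.

| Target $i\in J$ | $u_i(t^1)$ | $u_i(t^2)$ |
|---|---|---|
| $i\in C_1\cap C_2$ | $1$ | $2$ |
| $i\in C_1\setminus C_2$ | $1$ | $3/2$ |
| $i\in C_2\setminus C_1$, $i\ne j$ | $1/2$ | $2$ |
| $i=j$ | $1/2$ | $3$ |

Give $z$ the payoffs $(B_a,L_a)=(4,3)$, and give targets outside $C_1\cup C_2$ the payoffs $(1/2,0)$. Put $\beta_j=1$, $\beta_z=2$, and $\beta_i=2n$ for all other $i$.

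*Price 1.* Let $a^1_i=\beta_z/\beta_i$ on $C_1$, and $a^1_i=0$ elsewhere. The defender's weights are constant on $C_1$ and vanish outside it. No feasible set contains $C_1$, and every set played by $t^1$ misses exactly one element of $C_1$. So $t^1$ is a best response. Condition (1) holds, and hence $(a^1,t^1)$ is a saddle point of $\Phi_1$.

Every $a\in X(1)$ forms a saddle point with $t^1$. By (1), it has $a_z=1$ and vanishes outside $C_1$. Each element of $C_1$ is the missed element of some set played by $t^1$, and all these sets are best responses. Thus $\beta_ia_i$ is constant on $C_1$, which gives $X(1)=\{a^1\}$. Since
$$|a^1|=1+(|C_1|-1)/n<2,$$
no equilibrium has price 1.

*Price 2.* Let $a^2_z=1$, let $a^2_i=\beta_j/\beta_i$ on $C_2-z$, and let $a^2_i=0$ elsewhere. The defender's weight is $\beta_j$ on $C_2-z$ and is larger on $z$. So $t^2$ is a best response, and (1) holds. Thus $a^2\in X(2)$, and $|a^2|\ge a^2_z+a^2_j=2$.

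*Two equilibria.* By part 1 of Lemma 2, some equilibrium has a price in $(1,2]$. If some member of $X(0)$ has size at most 2, there is also an equilibrium with price 0. Otherwise part 1 gives one with a price in $[0,1)$. Since 1 is not a price, part 2 shows that neither cross pair is an equilibrium.

*Openness.* Perturb the payoffs slightly, and define $a^1,a^2$ by the same formulas. All strict inequalities persist.

For $i\in C_1-z$, the number $1-t^1_i$ is the probability of the set $C_1-i$. Adjust these probabilities to restore $u_i(t^1)=1$, and give the remainder to $J$. Likewise restore $u_i(t^2)=2$ for $i\in C_2\setminus\{z,j\}$, and give the remainder to $C_2-j$. All probabilities stay positive, so the argument above still applies. ∎

### B.3 Proof of Theorem 5

*1 implies 2.* Let $(a,t)$ and $(a',t')$ be saddle points at prices $\lambda<\lambda'$. Put
$$I=\{i:a'_i>a_i\}=\{i:w_i(a')>w_i(a)\}.$$
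For $i\in I$, condition (1) gives $u_i(t')\ge\lambda'>\lambda\ge u_i(t)$, so $t'_i<t_i$. Lemma 3 gives $t'(I)\ge t(I)$. Hence $I$ is empty.

*2 implies 3.* Let equilibria $(a,t)$ and $(a',t')$ have prices $\lambda\le\lambda'$. If $\lambda=\lambda'$, they are saddle points of one zero-sum game, and so are both cross pairs. Condition (2) does not involve $t$, so the cross pairs are equilibria.

If $\lambda<\lambda'$, then $a'\le a$ and $|a'|=c\ge|a|$. Thus $a=a'$, and the cross pairs are the original equilibria.

Statement 4 is a special case of 3, and 4 implies 1 by Lemma 4. ∎

### B.4 Proof of Theorem 6

*Part 1.* The greedy algorithm is a defender oracle, so Theorem 4 finds an equilibrium $(a^*,t^*)$. By interchangeability, the attacker's equilibrium strategies are exactly those $a$ for which $(a,t^*)$ is an equilibrium. They form a polytope, over which we can separate with the greedy algorithm. At any equilibrium $(a,t)$ we have $U_d(a,t)=U_d(a,t^*)$, which is affine in $a$. Theorem 1 optimizes it in either direction.

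*Part 2.* We reduce from satisfiability. Take a CNF formula on $\ell$ variables that the all-false assignment does not satisfy.

**A function of one real variable.** We use gates $(x,x')\mapsto\max(0,1-x-x')$ on $[0,1]$, where an input may be the constant 0. They express $1-x$, truncated addition and subtraction, minimum and maximum.

On input $x$, put $x_1=x$ and $x_{s+1}=2\min(x_s,1-x_s)$. Give the positive and negative literals of variable $s$ the values
$$\min\bigl(1,2^\ell(2x_s-1)^+\bigr),\qquad \min\bigl(1,2^\ell(1-2x_s)^+\bigr),$$
using $\ell$ truncated doublings for each. Let $f(x)$ be the minimum, over the clauses, of the largest literal value in the clause. Then $f(0)=0$. Opposite literals are never both positive, so $f(x)=1$ implies that the formula is satisfiable.

Conversely, take a satisfying assignment. Start from $x_{\ell+1}=1/2$, and choose each preimage $x_s$ above or below $1/2$ according to variable $s$. Then $x_s$ is an odd multiple of $2^{s-\ell-2}$, so $|2x_s-1|\ge2^{-\ell}$. Hence $f(x_1)=1$.

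**A packing polytope.** Let $z_0$ be the input, and let $z_1,\dots,z_m$ be the gate outputs in order, with $z_m$ computing $f$. We may assume that the last gate computes $1-z_{m-1}$. For gate $k$ with inputs $z_i,z_j$, add variables $p_k,q_k$ and three sets
$$\{z_k,p_k,z_i\},\qquad\{z_k,q_k,z_j\},\qquad\{z_k,p_k,q_k\},$$
omitting any constant input. Write $y$ for the vector of all $N=3m+1$ variables, and put
$$Y=\{y\ge0:\ y(S)\le1\text{ for every listed set }S\}.$$
Let $\sigma\cdot y$ be the sum of $y(S)$ over the first two sets of every gate. Each $\sigma_v$ is at least 1. Let $Y^*$ be the face on which $\sigma\cdot y=2m$.

The true evaluation at any $x\in[0,1]$ extends to a point $y(x)\in Y^*$. At every point of $Y^*$, the third set of gate $k$ gives $z_k\ge\max(0,1-z_i-z_j)$.

Put $E(y)=\sum_{k\ge1}6^{-k}z_k$. We claim that $y(x)$ is the unique minimizer of $E$ among the points of $Y^*$ with $z_0=x$. Let $z^*_k$ be the true values, and let $\delta_k=|z_k-z^*_k|$. Since $z_k-z_k^*\ge-\delta_i-\delta_j$, we have $z_k-z^*_k\ge\delta_k-2(\delta_i+\delta_j)$. Therefore
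$$E(y)-E(y(x))\ \ge\ \sum_{k\ge1}\delta_k\Bigl(6^{-k}-4\sum_{l>k}6^{-l}\Bigr)\ \ge\ \frac15\sum_{k\ge1}6^{-k}\delta_k ,$$
which proves the claim. In particular, $E(y(x))$ is convex in $x$. It is also $\frac12$-Lipschitz, because $z^*_k$ is $2^k$-Lipschitz.

Let $M=4+5\cdot N!$, and define a vector $d(\lambda)$ by
$$d(\lambda)\cdot y=\frac{(M-2\lambda)\,\sigma\cdot y+(\lambda-1)z_0-E(y)}{4mM}.$$
Every coordinate of $d(\lambda)$ is affine and strictly decreasing in $\lambda$. For $\lambda\ge0$ we have $d(\lambda)\cdot y\le1/2$ on $Y$.

For $0\le\lambda\le2$, all maximizers of $d(\lambda)$ over $Y$ lie in $Y^*$. Indeed, by Cramer's rule, a vertex outside $Y^*$ has $\sigma\cdot y\le2m-1/N!$. It therefore loses at least 5 in the first term of the numerator, while the remaining terms vary by at most 4.

**The game.** There is one target for each variable $v$, and one further target $*$. The schedules are $\{*\}$ and the listed sets.

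Define $b_v$ and $\alpha_v>0$ by $d_v(\lambda)=(b_v-\lambda)/\alpha_v$. Choose $B_a(*)>L_a(*)>\max(0,\max_vb_v)$, so that every best response has $a_*=1$. Put $\beta_*=1$ and $\beta_v=1/\rho_v$, where
$$\rho\cdot y=\frac{\sigma\cdot y+z_m}{2m+1}.$$
We record the other attack probabilities as $y_v=\beta_va_v$, so that their sum is $\rho\cdot y$. On $Y$ we have $\rho\cdot y\le1$, with equality exactly when $y\in Y^*$ and $z_m=1$.

We claim that $y$ occurs in an equilibrium if and only if, for some $\lambda\ge0$,
$$y\text{ maximizes }d(\lambda)\text{ over }Y,\qquad\lambda(1-\rho\cdot y)=0 . \tag{3}$$

Given an equilibrium, let $\lambda=\max(0,\max_vu_v(t))$. Then $t_v\ge d_v(\lambda)$, with equality if $y_v>0$, and the second condition of (3) holds. The defender's optimal weight is $\omega=\max(1,\max_Sy(S))$, and it equals $t_*+d(\lambda)\cdot y$.

Since $y/\omega\in Y$, we get $t_*\ge\omega/2>0$. Thus $\{*\}$ is a best response, so $\omega=1$ and $y\in Y$. Every $y'\in Y$ now satisfies
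$$d(\lambda)\cdot y'\le\sum_vt_vy'_v\le1-t_*=d(\lambda)\cdot y .$$

Conversely, assume (3). By duality there are weights $\xi_S\ge0$, of total at most $1/2$, with $\sum_{S\ni v}\xi_S\ge d_v(\lambda)$. Equality holds if $y_v>0$, and $\xi_S>0$ implies $y(S)=1$. Let the defender play $S$ with probability $\xi_S$, and $\{*\}$ otherwise. Both players are then playing best responses. This proves the claim.

**The equilibria.** At $\lambda=0$, the only maximizer is $y(0)$, since $-x-E(y(x))$ is strictly decreasing. So an equilibrium with $z_m=0$ always exists.

If (3) holds with $\lambda>0$, then $y\in Y^*$ and $z_m=1$. Optimality forces $y=y(z_0)$, so the formula is satisfiable. Conversely, suppose that $f(x)=1$. Let $\theta\in[-1/2,1/2]$ be a subgradient of $E(y(\cdot))$ at $x$. Then $y(x)$ satisfies (3) with $\lambda=1+\theta$.

Thus every equilibrium has $z_m\in\{0,1\}$, and the value 1 occurs exactly when the formula is satisfiable. If it is unsatisfiable, the attacker's equilibrium strategy is unique, and the game is interchangeable. If it is satisfiable, the equilibrium set is not convex, and the game is not interchangeable.

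Finally, $U_d=1+\sum_ia_iL_d(i)$ at every equilibrium. We may choose $L_d$ freely, with $B_d=L_d+\beta$. If $L_d$ is $-1$ on target $z_m$ and 0 elsewhere, a worst equilibrium has $z_m=1$ whenever that is possible. If the $-1$ is placed on target $z_{m-1}$ instead, the same holds for a best equilibrium. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Theorem 7

Let $\Pi_a$ and $\Pi_d$ be the nearest-point projections onto $H_a$ and $H_d$. The map $x\mapsto(\Pi_ax,\,x-\Pi_ax)$ is a bijection from $\mathbb R^n$ onto the pairs $(a,u)$ in which $a$ maximizes $u$ over $H_a$. The same holds for $H_d$.

Regard $\alpha$ and $\beta$ as diagonal matrices. The equilibria then correspond bijectively to the preimages of $(b,-g)$ under
$$\Psi(x,y)=\bigl(x-\Pi_ax+\alpha\Pi_dy,\ \ y-\Pi_dy-\beta\Pi_ax\bigr).$$
This map is continuous and differs from the identity by a bounded map.

Write $N(F)$ for the normal cone of a face $F$. The full-dimensional cells $(F+N(F))\times(G+N(G))$ cover $\mathbb R^{2n}$, and $\Psi$ is affine on each. With orthonormal direction matrices $V$ and $W$, its derivative on the cell is
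$$\begin{pmatrix}\mathrm{Id}-VV^T&\alpha WW^T\\-\beta VV^T&\mathrm{Id}-WW^T\end{pmatrix}.$$
This matrix fixes every $(x,y)$ with $V^Tx=0$ and $W^Ty=0$. Passing to the quotient shows that its determinant equals
$$\det\begin{pmatrix}0&V^T\alpha W\\-W^T\beta V&0\end{pmatrix}.$$
This is 0 if $\dim F\ne\dim G$, and 1 if both faces are vertices. Otherwise it is $\det(V^T\alpha W)\det(V^T\beta W)$. By the Cauchy–Binet formula,
$$\det(V^T\alpha W)=\sum_I\det V_I\det W_I\prod_{i\in I}\alpha_i . \tag{4}$$

The images of the singular cells and of all cell boundaries form a null set. Theorem 3 applies to every point outside this set. If all pairs are coherent, (4) shows that no determinant is negative, so each such point has exactly one preimage.

Suppose instead that $I$ and $I'$ give opposite signs for some pair of faces. Let $\alpha$ be 1 on $I$ and very small elsewhere, and choose $\beta$ likewise for $I'$. The determinant on the corresponding cell is then negative, and the image of the cell has positive measure.

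By Theorem 3, almost every point of that image has finitely many preimages, at least two of which have positive sign. So it has at least three. A finite set with more than one point is not convex, so these games are not interchangeable. ∎

### C.2 Proof of Theorem 8

For a cycle of order $r$, use the listed vectors as the columns of $V$ and $W$. The rows $\{j_1,\dots,j_r\}$ give the product $(-1)^r$. The rows $\{i_1,\dots,i_r\}$ give $(-1)^r(-1)^{r-1}=-1$. So the two faces are incoherent if $r$ is even.

Conversely, let $F$ and $G$ be incoherent faces of dimension $d$. Factor them as in Theorem 2, and call the ground sets of the base polytopes *blocks*. Each face has $n-d$ disjoint blocks, whose indicator vectors span the orthogonal complement of its directions. Let $V'$ and $W'$ be the matrices of these indicator vectors.

The maximal minors of a subspace agree with the complementary minors of its orthogonal complement, up to a common nonzero factor and a sign that depends only on the row set. Hence the products $\det V'_T\det W'_T$, for $|T|=n-d$, also take both signs.

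Form a bipartite multigraph on the blocks of $F$ and the blocks of $G$. A target that lies in one block of each face is an edge between those blocks. The product $\det V'_T\det W'_T$ is nonzero exactly when $T$ is a perfect matching, and it then equals the sign of the matching.

So there are two perfect matchings of opposite signs. Their symmetric difference consists of alternating cycles, and switching along a cycle with $2r$ edges multiplies the sign by $(-1)^{r-1}$. One of these cycles therefore has even $r$.

Label its edges $i_1,j_1,\dots,i_r,j_r$, so that $i_s,j_s$ share a block of $F$ and $j_s,i_{s+1}$ share a block of $G$. In each of these $r$ factors of $F$, choose an edge parallel to $e_{i_s}-e_{j_s}$, which exists by Theorem 2. In every other factor choose a vertex. The product is the required face of $H_a$. The face of $H_d$ is obtained in the same way. ∎

### C.3 Proof of Corollary 1

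*A matroid is safe against a uniform matroid.* If the attacker's matroid is uniform, this is Theorem 5. Suppose instead that the defender has budget $k$ and that $\mathcal A$ is a matroid.

As in Lemma 1, $(a,t)$ is an equilibrium exactly when there is a $\mu\ge0$ such that $|t|\le k$, $\mu(k-|t|)=0$, and $(a,t)$ is a saddle point on $H_a\times[0,1]^n$ of
$$u(t)\cdot a+\sum_i(\alpha_i/\beta_i)(g_i+\mu)t_i .$$
At such a point, $t_i>0$ implies $w_i(a)\ge\mu$, and $t_i<1$ implies $w_i(a)\le\mu$. Equilibria with the same $\mu$ are interchangeable.

Let $(a,t)$ and $(a',t')$ be equilibria with $\mu<\mu'$, and put $I=\{i:t'_i>t_i\}=\{i:u_i(t)>u_i(t')\}$. The conditions above give $a'_i>a_i$ on $I$, whereas Lemma 3 gives $a(I)\ge a'(I)$. So $I$ is empty and $t'\le t$. Since $|t'|=k$, we get $t'=t$. This proves both "if" statements.

*Non-matroids.* Suppose that every edge of the polytope of a set system is parallel to some $e_i$ or $e_i-e_j$. For any set $S$, a maximal member contained in $S$ then has no edge that increases cardinality within the face of subsets of $S$. It therefore has maximum cardinality on that face, and the system is a matroid.

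Hence a non-matroid has an edge whose direction has two equal nonzero entries, say at $i$ and $j$. This edge is incoherent with the edge in direction $e_i-e_j$ of the uniform matroid of rank one. By Theorem 7 the pair is not safe.

*Non-uniform matroids.* Let $\mathcal M$ be non-uniform, without loops or coloops. It has a circuit that does not span, whose closure $K$ is a proper flat. The restriction $\mathcal M|K$ contains a circuit with at least two elements. The contraction $\mathcal M/K$ is nonempty and has no loops or coloops.

Each of these two matroids thus has two bases that differ by one exchange. The product of the corresponding edges is a face with directions $e_{i_1}-e_{j_1}$ and $e_{i_2}-e_{j_2}$. Let the opponent choose at most one target from $\{j_1,i_2\}$ and at most one from $\{j_2,i_1\}$. This partition matroid gives a cycle of order 2, so the pair is not safe by Theorems 7 and 8. ∎

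### C.4 Proof of Theorem 9

After affine rescaling, the row player maximizes a matrix $R$ and the column player minimizes a matrix $K$, both with entries in $[1,2]$. Let $\delta=1/(2m)$ and $s=(1+\delta)/m$, so that $s>2\delta$. Give target $(i,j)$ the parameters
$$b_{ij}=s/K_{ij},\qquad\alpha_{ij}=1/K_{ij},\qquad\beta_{ij}=1/R_{ij}.$$
Nonnegative arrays $a,t$ form an equilibrium exactly when there are row prices $\lambda\ge0$ and column prices $\mu\ge0$ such that
$$t_{ij}\ge s-K_{ij}\lambda_i\ \ (\text{equality if }a_{ij}>0),\qquad \sum_ja_{ij}\le1\ \ (\text{equality if }\lambda_i>0), \tag{5}$$
$$a_{ij}\le R_{ij}\mu_j\ \ (\text{equality if }t_{ij}>0),\qquad \sum_it_{ij}\le1\ \ (\text{equality if }\mu_j>0). \tag{6}$$
Given an equilibrium, we can take $\lambda_i=\max(0,\max_ju_{ij}(t))$ and $\mu_j=\max_iw_{ij}(a)$.

If $\mu=0$, then $a=0$ and hence $\lambda=0$. Each column of $t$ would then sum to at least $ms>1$, which is impossible. So some column $j$ has $\mu_j>0$.

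In that column, $t_{ij}>0$ implies $a_{ij}>0$, and so $t_{ij}=\max(0,s-K_{ij}\lambda_i)$. The column sums to 1, which gives
$$\sum_i\min(s,K_{ij}\lambda_i)=\delta .$$
It follows that $\lambda_i\le\delta$ for every $i$. By (5), every entry of $t$ is at least $s-2\delta>0$. By (6), $a_{ij}=R_{ij}\mu_j$ for all $i,j$. Summing over rows and columns yields
$$(R\mu)_i\le1\ \ (\text{equality if }\lambda_i>0),\qquad (K^T\lambda)_j\ge\delta\ \ (\text{equality if }\mu_j>0). \tag{7}$$
In particular $\lambda\ne0$, and (7) says that $(\lambda/|\lambda|,\ \mu/|\mu|)$ is a Nash equilibrium of the bimatrix game.

Conversely, any Nash equilibrium of the bimatrix game can be scaled to vectors $\lambda,\mu$ that satisfy (7), and then $|\lambda|\le\delta$. The arrays $a_{ij}=R_{ij}\mu_j$ and $t_{ij}=s-K_{ij}\lambda_i$ are nonnegative and satisfy (5) and (6), with exactly these prices. So the map is onto.

Given only an equilibrium strategy $t$ of the defender, we can compute $\lambda$, after which (5) and (6) are linear in $(a,\mu)$. The hardness therefore also holds for computing the defender's strategy alone. ∎
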